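# The distortion of Lovász values in geometric embeddings of graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász $\vartheta$ kernel embeds a graph once and describes every vertex subset by the smallest cone enclosing its vectors. The resulting Lovász value is at least the Lovász number of the induced subgraph. We ask how close a single embedding can keep these two quantities on all subsets at once, and we answer with sharp constants. For graphs on $n$ vertices, the worst-case ratio is $n/2+O(1)$ if the embedding must be optimal for the whole graph, and $\sqrt n/2+O(1)$ if it is unconstrained. If the embedding must be optimal within a factor $1+\varepsilon$, where $1/n\ll\varepsilon\ll1$, the ratio is $(\frac14+o(1))\sqrt{n/\varepsilon}$. Convex programming attains the last two bounds within a factor $2+o(1)$.

## 1. Introduction

Many graph kernels compare features of subgraphs taken in isolation. Johansson et al. (2014) proposed a kernel whose features depend on the surrounding graph. They compute an orthonormal representation attaining the Lovász number $\vartheta(G)$, and assign to each vertex subset $B$ its *Lovász value* $\vartheta_B$, which measures the smallest cone enclosing the vectors of $B$. Their Lemma 1 states that
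$$\vartheta(G[B])\le\vartheta_B\le\vartheta(G),$$
and they note that the first inequality is in general strict.

This gap is what makes the kernel global. However, optimal representations are not unique, and in practice they are computed only approximately. A large gap could therefore be an accident of the representation that a solver returns. This paper asks how much of the gap is forced by the graph: *can one representation be nearly optimal for all induced subgraphs simultaneously?*

**Main contributions** We call the largest ratio $\vartheta_B/\vartheta(G[B])$ the *distortion* of a representation, and we determine how it trades off against optimality for the whole graph, see Theorem 1. Exact optimality can force distortion $\lfloor n/2\rfloor$. Any fixed relative error brings this down to $O(\sqrt n)$. Allowing a factor of three already gives $(\sqrt n+1)/2$, which is within $3/4$ of the worst-case bound for unconstrained representations.

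The upper bounds come from tilting an optimal representation towards an auxiliary one, see Section 3. The two ends of the trade-off are settled in Section 4. The matching lower bound in between uses graphs whose nearly optimal representations all contain many approximate hypercubes, see Section 5.

## 2. Simultaneous approximation and rigidity

The closest earlier work that we know concerns universal set cover (Jia et al., 2005). Ezra et al. (2024, Theorem 2.3) deduce from it that every monotone subadditive function $f$ on $n$ elements admits a partition $S_1,\dots,S_k$ with
$$\sum_{j:\,S_j\cap B\ne\emptyset}f(S_j)\le O(\sqrt{n\log n})\,f(B)\quad\text{for all }B.$$
Taking $f(B)=\vartheta(G[B])$ and representing the parts in orthogonal spaces gives distortion $O(\sqrt{n\log n})$, with no guarantee of near-optimality. Our bound removes the logarithm, has the sharp constant, and keeps the representation nearly optimal. The known $\Omega(\sqrt n)$ lower bounds for partitions do not by themselves apply to general representations.

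Godsil et al. (2017) study uniqueness of optimal vector colorings through tensegrity frameworks, building on Laurent & Varvitsiotis (2014). From this line of work we borrow the idea of fixing a configuration by equalities and lower bounds on inner products. We need a quantitative form of it that holds for nearly optimal solutions. Other borrowed tools are credited where they are used.

## 3. Distortion of orthonormal representations

Let $G=(V,E)$ have $n$ vertices. An *orthonormal representation* $U=\{u_i\}_{i\in V}$ consists of unit vectors, in any finite dimension, such that distinct non-adjacent vertices receive orthogonal vectors.

**Definition 1** (Lovász value; Johansson et al., 2014). *For nonempty $B\subseteq V$,*
$$\vartheta_B(U)=\min\{\|h\|^2:\langle h,u_i\rangle\ge1\text{ for all }i\in B\},$$
*with $\min\emptyset=\infty$. The minimizer for $B=V$ is the* handle *of $U$.*

Thus $\vartheta_B(U)=1/\cos^2\psi$, where $\psi$ is the half-angle of the smallest cone enclosing the vectors of $B$. This is the quantity that Johansson et al. describe and compute. Their displayed formula leaves the signs of the inner products implicit. Our upper bounds remain true if arbitrary signs are allowed, while the lower bounds are stated for the cone.

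We have $\vartheta(G)=\min_U\vartheta_V(U)$ (Lovász, 1979).

**Definition 2** (Distortion). *Let*
$$\operatorname{dist}(U)=\max_{\emptyset\ne B\subseteq V}\frac{\vartheta_B(U)}{\vartheta(G[B])}.$$
*Call $U$ $\varepsilon$-optimal if $\vartheta_V(U)\le(1+\varepsilon)\vartheta(G)$, where $\varepsilon=\infty$ imposes no condition. Let $D(n,\varepsilon)$ be the maximum, over $n$-vertex graphs, of the infimum of $\operatorname{dist}(U)$ over $\varepsilon$-optimal $U$.*

Our main result is the following.

**Theorem 1.**

*(a) $\lfloor n/2\rfloor\le D(n,0)\le(n+1)/2$.*

*(b) If $\varepsilon\to0$ and $\varepsilon n\to\infty$, then $D(n,\varepsilon)=(\frac14+o(1))\sqrt{n/\varepsilon}$.*

*(c) If $2\le\varepsilon\le\infty$, then $\frac12\sqrt n-\frac14\le D(n,\varepsilon)\le\frac12\sqrt n+\frac12$.*

Since $D$ is non-increasing in $\varepsilon$, it has order $\min\{n,\sqrt n+\sqrt{n/\varepsilon}\}$ throughout the range.

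We record four elementary facts. First, let $\Delta_B$ be the set of probability vectors supported in $B$. Considering the point of the convex hull nearest to the origin gives
$$\frac1{\vartheta_B(U)}=\min_{p\in\Delta_B}\Big\|\sum_ip_iu_i\Big\|^2.\tag{1}$$

Second, if $h$ is the handle and $X$ is an independent set, then expanding the square gives
$$\Big\|h-\sum_{i\in X}u_i\Big\|^2\le\|h\|^2-|X|.\tag{2}$$

Third, every graph has an optimal representation that is *tight*, meaning that $\langle h,u_i\rangle=1$ for all $i$. To obtain one, divide $u_i$ by $\langle h,u_i\rangle$ and restore unit length in a new coordinate private to $i$.

Fourth, $D(n,\varepsilon)$ is non-decreasing in $n$, because adding a vertex adjacent to all others does not change $\vartheta(G)$.

### 3.1. Tilted representations

For the rest of Section 3, fix $0<\varepsilon\le2$ and put
$$s=\varepsilon\,\vartheta(G),\qquad c(\varepsilon)=\frac2{\sqrt\varepsilon}\Big(\frac{1+\varepsilon}{4+\varepsilon}\Big)^{3/2}.$$
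Note that $c(2)=1/2$, and that $c(\varepsilon)\sim1/(4\sqrt\varepsilon)$ as $\varepsilon\to0$. Let $\{u_i^*\}$ be a tight optimal representation with handle $h^*$.

**Definition 3** (Tilt). *Let $\{f_i\}$ be an orthonormal representation of $G$. Let $g$ satisfy $\|g\|^2=s$ and $\sigma_i:=\langle g,f_i\rangle>0$ for all $i$. The associated* tilt *is the representation*
$$u_i=\cos\phi_i\,u_i^*\oplus\sin\phi_i\,f_i,\qquad\phi_i=2\arctan\min\{\sigma_i,1\}.$$

For $p\in\Delta_V$, write $y=\sum_ip_i\sin\phi_i\,f_i$ and
$$\alpha=\langle g,y\rangle=\sum_ip_i\sigma_i\sin\phi_i,\qquad\beta=\sum_ip_i\frac{\sin\phi_i}{\sigma_i},\qquad\gamma=\sum_ip_i\cos\phi_i.$$

**Lemma 1.** *Every tilt is $\varepsilon$-optimal. For all $p\in\Delta_V$ and $\lambda>0$,*
$$\Big\|\sum_ip_iu_i\Big\|^2\ge\frac{\varepsilon\gamma^2}s+\|y\|^2,\tag{3}$$
$$\lambda(\alpha^2+\varepsilon\gamma^2)+\frac{\beta^2}\lambda\ge\frac1{c(\varepsilon)}.\tag{4}$$

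*Proof.* Put $(\alpha_i,\beta_i,\gamma_i)=(\sigma_i\sin\phi_i,\ \sin\phi_i/\sigma_i,\ \cos\phi_i)$. This triple equals $(1-\gamma_i,1+\gamma_i,\gamma_i)$ if $\sigma_i\le1$, and $(\sigma_i,1/\sigma_i,0)$ otherwise. Hence $\langle h^*\oplus g,u_i\rangle=\gamma_i+\alpha_i\ge1$, which gives $\varepsilon$-optimality. Projecting the first summand of $\sum_ip_iu_i$ onto $h^*$ gives (3).

In both cases $\beta_i\le1+\gamma_i$, and $\alpha_i+t^2\beta_i\ge2t$ for all $t\ge1$. These inequalities pass to the averages $\alpha,\beta,\gamma$. Let
$$\Phi(x)=(1+x)^2\big((1-x)^2+\varepsilon x^2\big).$$
If $\beta\le1$, then $t=1/\beta$ gives $\alpha^2\beta^2\ge1=\Phi(0)$. Otherwise $x=\beta-1\in(0,1]$ satisfies $\gamma\ge x$ and, by taking $t=1$, also $\alpha\ge1-x$. In either case,
$$\beta^2(\alpha^2+\varepsilon\gamma^2)\ge\min_{[0,1]}\Phi.$$
Since $\Phi'(x)=2x(1+x)\big(2(1+\varepsilon)x-2+\varepsilon\big)$, the minimum is attained at $x=\frac{2-\varepsilon}{2+2\varepsilon}$. It equals
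$$\frac{\varepsilon(4+\varepsilon)^3}{16(1+\varepsilon)^3}=\frac1{4c(\varepsilon)^2}.$$
The AM–GM inequality now gives (4). ∎

### 3.2. Distortion bound

We need one matrix inequality.

**Lemma 2.** *If $M$ is a real square matrix of rank at most $n$ and $e$ is a unit vector, then*
$$\|Me\|^2+\frac{(\operatorname{tr}M)^2}n\le(1+n^{-1/2})\|M\|_F^2.$$

*Proof.* Denote the left side by $\Lambda$. Let $P$ be the orthogonal projection onto the column space of $M$, and put $Z=Mee^\top+(\operatorname{tr}M/n)P$. Then $\langle M,Z\rangle=\Lambda$ and
$$\|Z\|_F^2\le\Lambda+2\|Me\|\,|\operatorname{tr}M|/n\le(1+n^{-1/2})\Lambda.$$
Apply the Cauchy–Schwarz inequality. ∎

**Theorem 2.** *Every graph on $n$ vertices has an $\varepsilon$-optimal representation of distortion at most $c(\varepsilon)(\sqrt n+1)$.*

*Proof.* By (1), the Gram matrices $K$ of $\varepsilon$-optimal representations form a compact convex set. We seek one for which $\langle K,\vartheta(G[B])pp^\top\rangle$ is large for all $B$ and all $p\in\Delta_B$.

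By the minimax theorem, it suffices to treat finitely many pairs $(B_\omega,p^\omega)$ with probabilities $\mu_\omega>0$. Writing $\theta_\omega=\vartheta(G[B_\omega])$, we must find an $\varepsilon$-optimal representation with
$$\mathbb E\Big[\theta\,\Big\|\sum_ip_iu_i\Big\|^2\Big]\ge\frac1{c(\varepsilon)(\sqrt n+1)}.\tag{5}$$
We omit $\omega$ inside expectations. By continuity, we may assume that $d_i:=\mathbb E[p_i^2]>0$ for every $i$.

*Choice of the tilt.* Take tight optimal representations $\{u_i^\omega\}$ of the graphs $G[B_\omega]$, with handles $h^\omega$, in mutually orthogonal spaces. Then
$$f_i=d_i^{-1/2}\sum_{\omega:\,i\in B_\omega}\sqrt{\mu_\omega}\,p_i^\omega u_i^\omega$$
is an orthonormal representation of $G$. Given numbers $b_\omega\in[\min\{1,s^{-1/2}\},2]$, put
$$\tau_\omega=\frac{b_\omega}{\theta_\omega}\sqrt{\frac s{\mathbb E[b^2/\theta]}},\qquad g=\sum_\omega\sqrt{\mu_\omega}\,\tau_\omega h^\omega.$$
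We have $\|g\|^2=s$ and $\sigma_i=\mathbb E[\tau p_i]/\sqrt{d_i}\in(0,\sqrt s\,]$.

Form the tilt, and let $y^\omega,\alpha_\omega,\beta_\omega,\gamma_\omega$ be the quantities associated with $p^\omega$. Each $\beta_\omega$ depends continuously on $b$ and lies in $[\min\{1,s^{-1/2}\},2]$. By Brouwer's fixed point theorem, we may choose $b$ so that $b_\omega=\beta_\omega$ for all $\omega$.

*The estimate.* Define a matrix and a unit vector by
$$M_{\omega\omega'}=\sqrt{\mu_\omega\theta_\omega/\theta_{\omega'}}\;\langle y^\omega,h^{\omega'}\rangle,\qquad e_\omega=\tau_\omega\sqrt{\mu_\omega\theta_\omega/s}.$$
All $y^\omega$ lie in the span of the $f_i$, so $M$ has rank at most $n$. The vectors $h^\omega/\sqrt{\theta_\omega}$ are orthonormal, so $\|M\|_F^2\le\mathbb E[\theta\|y\|^2]$. Moreover, $\|Me\|^2=\mathbb E[\theta\alpha^2]/s$, and
$$\operatorname{tr}M=\sum_i\sqrt{d_i}\sin\phi_i=\sum_i\mathbb E[\tau p_i]\frac{\sin\phi_i}{\sigma_i}=\mathbb E[\tau\beta]=\sqrt{s\,\mathbb E[\beta^2/\theta]}.$$
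Now (3) and Lemma 2 give
$$(1+n^{-1/2})\,\mathbb E\Big[\theta\,\Big\|\sum_ip_iu_i\Big\|^2\Big]\ge\mathbb E\Big[\frac\theta s(\alpha^2+\varepsilon\gamma^2)+\frac{s\beta^2}{n\theta}\Big].$$
By (4) with $\lambda=\theta\sqrt n/s$, the right side is at least $1/(c(\varepsilon)\sqrt n)$. This proves (5). ∎

Theorem 2 gives the upper bounds in Theorem 1(b) and (c).

### 3.3. Computing a representation of low distortion

The preceding proof ranges over all subsets. We can avoid this at the cost of a factor of two. Consider the convex program
$$\max\sum_i\log x_i\quad\text{subject to}\quad\begin{pmatrix}1&x^\top\\x&Y\end{pmatrix}\succeq0,\quad Y_{ii}=x_i,\quad Y_{ij}=0\ \ (i\ne j,\ ij\notin E).\tag{6}$$
This is the entropy program of Csiszár et al. (1990) over the theta body of the complement of $G$, which was studied by Marton (1993).

Factoring a solution gives an orthonormal representation $\{v_i\}$ and a unit vector $v_0$ with $\langle v_0,v_i\rangle=\sqrt{x_i}>0$. With new orthonormal vectors $e_i$, put
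$$f_i=(v_i\oplus e_i)/\sqrt2,\qquad g=\sqrt s\,v_0\oplus0.$$

**Theorem 3.** *The resulting tilt $U$ is $\varepsilon$-optimal, and for every nonempty $B\subseteq V$,*
$$\vartheta_B(U)\le2c(\varepsilon)\sqrt{n\,\vartheta(G[B])}.$$

*Proof.* Let $\theta=\vartheta(G[B])$. Dividing a tight optimal representation of $G[B]$ and its handle by $\sqrt\theta$ shows that $\mathbf 1_B/\theta$ satisfies the constraints on $x$ in (6). First-order optimality therefore gives $\sum_{i\in B}1/x_i\le n\theta$. Since $\sigma_i^2=sx_i/2$, we get $\sum_{i\in B}\sigma_i^{-2}\le2n\theta/s$.

For $p\in\Delta_B$, projection onto $g$ and the $e_i$, followed by Cauchy–Schwarz, gives
$$\|y\|^2\ge\frac{\alpha^2}s+\frac12\sum_ip_i^2\sin^2\phi_i\ge\frac{\alpha^2}s+\frac{s\beta^2}{4n\theta}.$$
Apply (3), then (4) with $\lambda=2\sqrt{n\theta}/s$, and finally (1). ∎

The construction requires only (6) and the usual semidefinite program for $\vartheta(G)$. Its guarantee is stronger than that of Theorem 2 whenever $\vartheta(G[B])\ge4$.

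## 4. Optimal and unconstrained representations

We now complete the two ends of the trade-off. Recall that $\vartheta(G[B])=1$ if $B$ is a clique, and $\vartheta(G[B])\ge2$ otherwise.

*Proof of the lower bound in Theorem 1(c).* Let $k=\lfloor\sqrt n\rfloor$, and take the complete $k$-partite graph with parts of size $k$. In any representation, the mean vector of a part has norm $k^{-1/2}$. Choose one vertex uniformly and independently from each part. The resulting clique $C$ satisfies
$$\mathbb E\Big\|\sum_{i\in C}u_i\Big\|^2\le k+\frac{k(k-1)}k=2k-1.$$
By (1), some clique has Lovász value at least $\frac{k^2}{2k-1}>\frac k2+\frac14>\frac{\sqrt n}2-\frac14$. ∎

*Proof of Theorem 1(a).* For the lower bound, let $m=\lfloor n/2\rfloor\geq 1$. Take a clique $b_1,\dots,b_m$ and attach a pendant vertex $a_i$ to each $b_i$. The $a_i$ are independent and the $m$ pendant edges cover the vertices, so $\vartheta(G)=m$.

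By (2), in an optimal representation the vectors of every independent set of size $m$ sum to the handle. Exchanging $a_i$ for $b_i$ in $\{a_1,\dots,a_m\}$ shows that $u_{b_i}=u_{a_i}$. The clique is therefore represented by orthonormal vectors, and its Lovász value is $m$.

For the upper bound, we use the decomposition underlying the theorem of Nemhauser & Trotter (1975). Choose an independent set $X$, possibly empty, that maximizes $|X|-|N(X)|$. Put $H=N(X)$ and $R=V\setminus(X\cup H)$. Then $H$ can be matched into $X$. Indeed, if $Z\subseteq H$ violated Hall's condition, then $X\setminus N(Z)$ would be a better choice than $X$.

Maximality also gives $|N(X')\cap R|\ge|X'|$ for every independent $X'\subseteq R$. For arbitrary $Z\subseteq R$, apply this to the set $X'$ of isolated vertices of $G[Z]$. The sets $Z\setminus X'$ and $N(X')\cap R$ are disjoint and consist of neighbors of vertices of $Z$. So $Z$ has at least $|Z|$ neighbors in $R$. By Hall's theorem, there is a permutation $\pi$ of $R$ with each $i$ adjacent to $\pi(i)$. The vectors $(e_i+e_{\pi(i)})/\sqrt2$, together with $h=\sum_{i\in R}e_i/\sqrt2$, show that $\vartheta(G[R])\le|R|/2$.

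Represent $X$ by orthonormal vectors, and give each vertex of $H$ the vector of its partner. Represent $G[R]$ optimally in an orthogonal space. The total value is $|X|+\vartheta(G[R])$, which is optimal because $X$ has no neighbors in $R$.

A clique contains $b\le1$ unmatched vertices of $X$, so its Lovász value is at most
$$b+|H|+|R|/2\le b+(n-b)/2\le(n+1)/2.$$
Every other subset has ratio at most $\vartheta(G)/2\le n/2$. ∎

## 5. Graphs that force large distortion

It remains to prove the lower bound in Theorem 1(b). We build a complete multipartite graph in which each vertex is tied to a vertex of an approximately rigid hypercube. We then choose a clique whose hypercube vectors cancel.

### 5.1. Construction

Fix a power of two $q\ge4$, and put $r=q^2$ and $d=2r$. We let $\varepsilon\to0$ and $\varepsilon n\to\infty$ with $q$ fixed. Implied constants may depend on $q$.

**Types** In $\mathbb R^d$, let $A=\{\pm e_1,\dots,\pm e_d\}$ and $Q=\{\pm d^{-1/2}\}^d$. Put $\Omega=A\cup Q$ and $N=|\Omega|$. A *link* is a pair $(a,x)\in A\times Q$ with $\langle a,x\rangle=d^{-1/2}$. Let $\mathcal B$ be the set of tuples $(x_1,\dots,x_q)\in Q^q$ with sum zero.

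Let $H_r$ be the Sylvester–Hadamard matrix of order $r$. The rows of $[H_r\ H_r]$ form a group $\Gamma$ under entrywise multiplication, and $\Gamma$ acts on $Q$ by sign changes. Each *orbit* consists of $r$ orthonormal vectors.

**Parameters** Put $L=4N$ and $S=\lceil\varepsilon^{-1/4}\rceil$. Choose a multiple $m$ of $S$ such that
$$T:=rLm\sim\tfrac12\sqrt{n/\varepsilon}.$$
Put $s=\varepsilon T$, $\eta=N/m$ and $\rho=(1-\eta)d^{-1/2}$. Then $T=o(n)$ and $s\to\infty$, so both $\eta$ and $(s+1)/m$ are $O(\varepsilon)$. Divide the index set $[Lm]$ into $L$ *batches* of size $m$.

**Lemma 3.** *There are unit vectors $z_{x,j}$, for $x\in\Omega$ and $j\in[Lm]$, and a vector $h_0$ with $\|h_0\|^2=T$ and $\langle h_0,z_{x,j}\rangle=1$, such that:*

*(i) $z_{x,j}\perp z_{y,j}$ whenever $x\perp y$;*

*(ii) for each orbit $O$, the $T$ vectors indexed by $O\times[Lm]$ are orthonormal;*

*(iii) for each link $(a,x)$, we have $\langle z_{a,j},z_{x,j}\rangle=\rho$, and the planes $\operatorname{span}(z_{a,j},z_{x,j})$ are mutually orthogonal as $j$ ranges over a batch.*

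*Proof.* Partition $\Omega$ into cells, namely the orbits and the singletons of $A$. For $v\in\mathbb R^\Omega$, let $R(v)$ be the matrix that equals the identity on each cell and has entries $v_xv_y$ between different cells. Then $R(v)-vv^\top$ is block diagonal, with block $I-v_Cv_C^\top$ on the cell $C$. Writing $J$ for an all-ones matrix, define three matrices.

- Let $R_0=R(r^{-1/2}\mathbf 1)$. Then $R_0\succeq J/r$.
- Let $R_1=R(v)$, where $v=\sqrt3/2$ on $A$ and $v=2\rho/\sqrt3$ on $Q$. Every cell has $\|v_C\|^2\le3/4$, so $R_1\succeq I/4$.
- Let $R_2=(1-\eta)W+\eta I$, where $W$ is the Gram matrix of $\Omega$. Then $R_2\succeq\eta I$.

All three equal the identity on every cell. They are positive semidefinite with trace $N$, so each is $\preceq NI$. On links, both $R_1$ and $R_2$ equal $\rho$.

Define a block matrix $K$, indexed by $j,j'\in[Lm]$, by
$$K_{jj'}=\begin{cases}R_2&\text{if }j=j',\\(R_1-R_2)/(m-1)&\text{if }j\ne j'\text{ lie in the same batch},\\(R_0-R_1)/(m(L-1))&\text{otherwise.}\end{cases}$$
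Decompose $\mathbb R^{Lm}$ into the vectors with sum zero on every batch, the batchwise constant vectors with total sum zero, and the constant vectors. On these three components, $K-J/T$ acts respectively as
$$\frac{mR_2-R_1}{m-1},\qquad\frac{LR_1-R_0}{L-1},\qquad R_0-\frac Jr.$$
Each of these is positive semidefinite. By the Schur complement criterion, $\left(\begin{smallmatrix}T&\mathbf 1^\top\\\mathbf 1&K\end{smallmatrix}\right)$ is a Gram matrix. This gives the vectors, and (i)–(iii) can be read off from $K$. ∎

**The graph** There are three kinds of vertices, and each vertex carries a *reference vector*.

1. *Anchors.* These are the pairs $(x,j)\in\Omega\times[Lm]$, with reference vectors $z_{x,j}$.

2. *Padding.* For each link and each batch, let $h'$ be the component of $h_0$ orthogonal to the $m$ planes in (iii). Then $\|h'\|^2=T-2m/(1+\rho)$. Enlarging the space, choose $\ell=\lfloor\|h'\|^2\rfloor$ orthonormal vectors that are orthogonal to these planes and whose sum is a positive multiple of $h'$. Each has inner product $\|h'\|/\sqrt\ell\ge1$ with $h_0$. Add one vertex for each.

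3. *Copies.* Divide $[Lm]$ into $S$ equal *sectors*. A *class* is the product of an orbit and a sector, so it contains $t=T/S$ anchors. For each class add $w$ *parts*. A part contains one copy of every anchor in the class, with the same reference vector as that anchor.

Copies in different parts are adjacent. Any other two distinct vertices are adjacent exactly when their reference vectors are not orthogonal. The reference vectors and $h_0$ show that this graph $G$ has $\vartheta(G)\le T$.

Let $w_0=qr|\mathcal B|/2^d$. This is an integer, because $|\mathcal B|/2^d$ counts the tuples of $\mathcal B$ with a prescribed entry in a given position. Take $w$ to be the largest multiple of $w_0$ for which $G$ has at most $n$ vertices. There are $O(T)$ anchors and padding vertices, and $w2^dLm$ copies. Hence, if $k$ is the total number of parts,
$$kt=n-O(T)\sim n,\qquad w\to\infty.$$

### 5.2. Rigidity

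Let $U$ be any $\varepsilon$-optimal representation of $G$. Its handle $h$ satisfies $\|h\|^2\le T+s$. For a copy $v$ of the anchor $(x,j)$, put $\xi_v=u_v-u_{x,j}$.

**Lemma 4.** *In each part $P$, the vectors $\xi_v$ are mutually orthogonal, and $\sum_{v\in P}\|\xi_v\|^2\le4s$.*

*Proof.* Let $O$ be the orbit of the class of $P$. By Lemma 3(ii), the only edges within $P\cup(O\times[Lm])$ join copies to their own anchors. This gives orthogonality.

Apply (2) to $O\times[Lm]$, and to the set obtained from it by substituting all copies in $P$ for their anchors. Both sets are independent and have size $T$, so both sums are within $\sqrt s$ of $h$. Thus $\|\sum_{v\in P}\xi_v\|\le2\sqrt s$. ∎

**Lemma 5.** *For every $(x_1,\dots,x_q)\in\mathcal B$,*
$$\frac1{Lm}\sum_j\Big\|\sum_{l=1}^qu_{x_l,j}\Big\|^2=O(\varepsilon).$$

*Proof.* Fix a link $(a,x)$ and a batch, and put $\rho_j=\langle u_{a,j},u_{x,j}\rangle$. The $m$ vectors $u_{a,j}+u_{x,j}$ and the $\ell$ corresponding padding vectors are mutually orthogonal. Their inner products with $h$ are at least $2$ and at least $1$, respectively. By Bessel's inequality,
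$$\ell+\sum_j\frac2{1+\rho_j}\le T+s.$$
By convexity, the batch average $\bar\rho$ satisfies $\frac2{1+\bar\rho}\le\frac2{1+\rho}+\frac{s+1}m$. Therefore
$$\bar\rho\ge\rho-\frac{2(s+1)}m\ge d^{-1/2}-O(\varepsilon).$$

For $x\in\Omega$, form the unit vector $\mathbf u_x=(Lm)^{-1/2}\bigoplus_ju_{x,j}$. We have shown that $\langle\mathbf u_a,\mathbf u_x\rangle\ge d^{-1/2}-O(\varepsilon)$ on every link. By Lemma 3(i), $\mathbf u_x\perp\mathbf u_y$ whenever $x\perp y$.

Write $\approx$ for equality up to a vector of norm $O(\sqrt\varepsilon)$. If $y\in\Omega$ is linked to $d$ mutually orthogonal elements $y_1,\dots,y_d$, then expanding the squared distance gives $\mathbf u_y\approx d^{-1/2}\sum_l\mathbf u_{y_l}$. In particular,
$$\mathbf u_x\approx d^{-1/2}\sum_{a\text{ linked to }x}\mathbf u_a\qquad(x\in Q).\tag{7}$$

Let $\mathbf a=\sum_{a\in A}\mathbf u_a$ and fix a coordinate $i$. A Hadamard matrix of order $d$ supplies $d$ orthogonal elements of $Q$ that are all positive in coordinate $i$, with exactly half of them positive in each other coordinate. Expanding $\mathbf u_{e_i}$ in these and applying (7) gives
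$$\mathbf u_{e_i}\approx\mathbf u_{e_i}+\tfrac12(\mathbf a-\mathbf u_{e_i}-\mathbf u_{-e_i}).$$
Summing over $i$ yields $(d-1)\mathbf a\approx0$.

Finally, each $a\in A$ is linked to exactly $q/2$ entries of a tuple in $\mathcal B$. So (7) gives $\sum_l\mathbf u_{x_l}\approx\frac q{2\sqrt d}\,\mathbf a\approx0$. ∎

### 5.3. A clique with large Lovász value

**Theorem 4.** *In every $\varepsilon$-optimal representation $U$ of $G$, some clique $C$ satisfies*
$$\frac1{\vartheta_C(U)}\le\Big(4+\frac6q+o(1)\Big)\sqrt{\frac\varepsilon n},$$
*where the $o(1)$ term does not depend on $U$.*

*Proof.* For each sector and each $(x_1,\dots,x_q)\in\mathcal B$, create $w/w_0$ *teams* with $q$ slots each. Slot $l$ belongs to the class determined by the sector and the orbit of $x_l$. Every class then has exactly $w$ slots. Assign its $w$ parts to these slots by a uniformly random bijection, independently for different classes.

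Next, each team independently chooses a uniform index $j$ in its sector and a uniform $\chi\in\Gamma$. From the part in slot $l$ it selects the copy of $(\chi x_l,j)$. The selected vertices form a clique $C$ with one vertex in each of the $k$ parts. Put
$$\Sigma=\sum_{v\in C}u_v,\qquad\delta=\frac{4s}t=4\varepsilon S.$$

*The mean.* Given the assignment, the vertex selected from each part is uniform in that part. The average of $u_{x,j}$ over $Q\times[Lm]$ has norm at most $T^{-1/2}$, since each orbit contributes $T$ orthonormal vectors. Together with Lemma 4, this bounds the norm of the conditional mean of $\Sigma/k$ by
$$T^{-1/2}+\frac{2\sqrt s}t=(1+2S\sqrt\varepsilon)\,T^{-1/2}=(1+o(1))\,T^{-1/2}.$$
The $k/q$ teams are conditionally independent. Therefore, if $v_1,\dots,v_q$ are the vertices selected by a uniformly random team,
$$\mathbb E\|\Sigma/k\|^2\le\frac{1+o(1)}T+\frac1{kq}\,\mathbb E\Big\|\sum_lu_{v_l}\Big\|^2.\tag{8}$$

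*One team.* The anchors of the $v_l$ are $(y_l,j)$, where $(y_1,\dots,y_q)$ is uniform in $\mathcal B$, the index $j$ is uniform in $[Lm]$, and the two are independent. Each $v_l$ is a uniformly random copy, so $\mathbb E\|\xi_{v_l}\|^2\le\delta$ by Lemma 4. Let $F_j(x)$ be the average of $\xi_v$ over the $w$ copies of $(x,j)$. Then also $\mathbb E\|F_j(y_l)\|^2\le\delta$.

Condition on the team, $j$ and $\chi$. If $y_1$ and $y_2$ lie in different orbits, the expectation of $\langle\xi_{v_1},\xi_{v_2}\rangle$ is $\langle F_j(y_1),F_j(y_2)\rangle$. Otherwise $v_1$ and $v_2$ come from two distinct random parts of one class. The expectation is then at most $\frac w{w-1}\langle F_j(y_1),F_j(y_2)\rangle$, because the omitted terms with equal parts are nonnegative by Lemma 4. Hence
$$\mathbb E\langle\xi_{v_1},\xi_{v_2}\rangle\le\mathbb E\langle F_j(y_1),F_j(y_2)\rangle+\frac\delta{w-1}.$$

Up to scaling, the coordinates of $(y_1,y_2)$ are independent pairs of uniform signs with correlation $-1/(q-1)$. We expand $F_j$ in the Fourier–Walsh basis of $Q$, as in the standard formula for noise stability (O'Donnell, 2014, Chapter 2):
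$$\mathbb E\langle F_j(y_1),F_j(y_2)\rangle=\mathbb E_j\sum_{X\subseteq[d]}\Big(\frac{-1}{q-1}\Big)^{|X|}\|\hat F_j(X)\|^2\le\mathbb E_j\|\hat F_j(\emptyset)\|^2+\frac\delta{(q-1)^2}.$$
The vector $\hat F_j(\emptyset)$ is the average of $\xi_v$ over all copies with index $j$. Grouped by part, these form families of $r$ mutually orthogonal vectors. So $\mathbb E_j\|\hat F_j(\emptyset)\|^2\le\delta/r$.

The same bounds hold for every pair of slots. Since $r=q^2$,
$$\mathbb E\Big\|\sum_l\xi_{v_l}\Big\|^2\le q\delta\Big(1+\frac{q-1}r+\frac1{q-1}+\frac{q-1}{w-1}\Big)\le q\delta\Big(1+\frac3q+o(1)\Big).$$
By Lemma 5, $\mathbb E\|\sum_lu_{y_l,j}\|^2=O(\varepsilon)$, which is $o(\delta)$ because $S\to\infty$. By the triangle inequality, the bound $q\delta(1+3/q+o(1))$ therefore holds for $\mathbb E\|\sum_lu_{v_l}\|^2$ as well. Substituting in (8),
$$\mathbb E\|\Sigma/k\|^2\le\frac{1+o(1)}T+\Big(1+\frac3q+o(1)\Big)\frac{4\varepsilon T}{kt}=\Big(4+\frac6q+o(1)\Big)\sqrt{\frac\varepsilon n}.$$
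Some outcome is at most the expectation, and (1) completes the proof. ∎

Since $q$ is arbitrarily large, Theorem 4 gives the lower bound in Theorem 1(b). This completes the proof of Theorem 1.

## 6. Conclusion

We have determined how far a graph can force Lovász values above the Lovász numbers of its induced subgraphs. The worst-case ratio falls from $n/2$ at exact optimality, through $\frac14\sqrt{n/\varepsilon}$, to $\sqrt n/2$. Some dependence of the kernel's subset features on the surrounding graph is thus unavoidable, and its extent is governed by the accuracy required of the embedding.

The order of the distortion is settled for all $\varepsilon$. We have not determined the leading constant for fixed $0<\varepsilon<2$, or for positive $\varepsilon=O(1/n)$. Our lower bounds concern the worst subset, and the corresponding question for the averages over subsets used by the kernel remains open.
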